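# Three solutions suffice: the exact taxonomy of problems for estimation of distribution algorithms based on Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two objective functions are equivalent for an estimation of distribution algorithm (EDA) when the algorithm behaves identically on both, once solutions are identified by their ranks. Echegoyen, Santana, Mendiburu and Lozano proposed a condition for this equivalence when the model is a fixed Bayesian network. We show that their condition is neither necessary nor sufficient, and we replace it by an exact one. For every network, all finite alphabets and every rank-based selection that preserves supports, two injective functions are equivalent under infinite populations if and only if one integer statistic agrees on all pairs and triples of ranking positions. Pairs alone are not enough. The same classes arise with finite populations when truncation or tournament selection picks at least three individuals. We also give a formula for the size of the classes of every network. Finally, we let the network be learned in each generation, assuming infinite populations, positive initial distributions and a surjective selection such as tournament selection. Over a common alphabet, every unbiased learning rule that does not generically return a complete graph produces exactly the classes of the univariate EDA.

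*Keywords:* Estimation of distribution algorithms, Bayesian networks, Equivalence classes, Finite populations, Structure learning

## 1. Introduction

Many optimization heuristics learn a model of the good solutions seen so far and use it to decide where to search next. Estimation of distribution algorithms (EDAs) [1] do this with a probability distribution, often a Bayesian network, which is fitted to the selected individuals and then sampled. When the population is infinite the process becomes a deterministic dynamical system, and this model has been used to study fixed points and convergence [2].

The same model allows one to ask which problems an EDA is unable to tell apart. A taxonomy of this kind was built in [3] for univariate EDAs. It was extended in [4], whose Theorem 1 asserts that two functions are equivalent under a fixed Bayesian network exactly when certain sets of matrices coincide. That paper also counts equivalent functions for some chordal networks and argues that equivalence carries over to finite populations. More recently, the classes of rankings under the symmetries of the hypercube were enumerated for up to three bits [5].

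Related questions have been studied in statistics. The exponents of a factorization are, up to a normalization, Studený's standard imset [6]. Duarte, Marigliano and Sturmfels [7] observe that a rational maximum likelihood estimator has a unique reduced expression as a product of powers of linear forms. This compares two estimators that agree on all positive inputs, but a selection operator need not supply all those inputs, and a finite population never does. The permutations that fix every partition of a poset block structure form a generalized wreath product [8]. Such a product is the full symmetry group of a hierarchical model when the numbers of levels are generic [9], a hypothesis which fails for three or more binary variables. The linear symmetries of Gaussian Bayesian networks were determined in [10].

This paper makes the following contributions.

Firstly, we show that Theorem 1 of [4] fails in both directions, and we prove an exact condition under the same hypothesis on selection. The class of a function is determined by one generation started from two or three solutions, whatever the size and in-degree of the network (Theorem 1). It follows that finite populations with at least three selected individuals give precisely the same taxonomy under the usual selection schemes (Corollary 1).

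Secondly, we count the members of a class for every Bayesian network (Theorem 2). For example, the chain on three bits has 315 classes, and not the 630 reported in [4].

Thirdly, we remove the assumption that the network is fixed, for positive initial distributions and surjective selection. We determine the classes for maximum likelihood learning over any family of networks, and for unbiased learning rules, greedy ones included, that do not generically return a complete graph (Theorem 3).

Section 2 fixes the notation and Section 3 defines the algorithm and the equivalence. Section 4 establishes the equivalence condition, and Section 5 describes the classes. Structure learning is treated in Section 6 and ties in Section 7. Section 8 concludes.

## 2. Background

### 2.1. Optimization problems

Let $V=\{1,\dots,n\}$ and $\mathcal X=\prod_{v\in V}\{0,\dots,r_v-1\}$, with all $r_v\ge2$, and put $N=|\mathcal X|$. Until Section 7 the objective function is injective. We identify it with its *ranking*, the bijection $\pi:\{1,\dots,N\}\to\mathcal X$ that lists the solutions from best to worst. A bijection acts on subsets by taking images, and on distributions by transporting mass.

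For $K\subseteq V$, the *$K$-cylinder* through $x$ is
$$B_K(x)=\{y\in\mathcal X: y_K=x_K\}.$$
A cylinder determines its set $K$. For nonempty $Y\subseteq\mathcal X$, let $\Delta(Y)$ be the set of variables that are not constant on $Y$. We abbreviate $\Delta(\{x,y\})$ to $\Delta(x,y)$.

### 2.2. Bayesian networks

Let $\mathcal S$ be a directed acyclic graph (DAG) on $V$. Write $\mathrm{pa}(i)$ for the parents of $i$, and $\mathrm{fa}(i)=\mathrm{pa}(i)\cup\{i\}$. The network approximates a distribution $q$ by
$$M(q)(x)=\prod_{i}q(x_i\mid x_{\mathrm{pa}(i)}).$$
If a parent configuration has probability zero, we take the corresponding conditional distribution to be uniform. This case is left unspecified in [4]. Our counterexamples and the necessity of our condition do not depend on the convention.

The *imset* of $\mathcal S$ is the integer function on subsets of $V$ given by
$$u=\sum_i\big(\delta_{\mathrm{fa}(i)}-\delta_{\mathrm{pa}(i)}\big),$$
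where $\delta_K$ equals $1$ at $K$ and $0$ elsewhere. It satisfies
$$\sum_Ku(K)=0,\qquad \sum_{K\ni v}u(K)=1\quad\text{for every vertex }v. \tag{1}$$
Whenever $q(x)>0$ we have
$$M(q)(x)=\prod_K q\big(B_K(x)\big)^{u(K)}. \tag{2}$$

## 3. EDAs with infinite populations and equivalent functions

We use the framework of [4]. The state of the algorithm is a probability vector $\mathbf p=(p_1,\dots,p_N)$ indexed by ranking positions. Selection is a map $\phi$ on these vectors that does not depend on $\pi$. We assume only that $\phi$ *preserves supports*, that is, $\phi(\mathbf p)_i>0$ if and only if $p_i>0$. This is Property 2 of [4]. One generation of the algorithm $\mathcal A$ is
$$\mathcal G(\mathbf p,\pi)=\pi^{-1}M\big(\pi\,\phi(\mathbf p)\big).$$

**Definition 1** ([3,4])**.** Two rankings $\pi_1,\pi_2$ are *equivalent* under $\mathcal A$ if $\mathcal G^t(\mathbf p,\pi_1)=\mathcal G^t(\mathbf p,\pi_2)$ for every initial vector $\mathbf p$ and all $t\ge1$.

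## 4. Factorizations and the equivalence condition

### 4.1. Two counterexamples

For each $K$, the $K$-cylinders partition the ranking positions. In [4] this partition is stored as a matrix whose rows are the blocks. The set $G_\pi$ consists of these matrices for the factors of the numerator, which are the sets with $u(K)>0$. Theorem 1 of [4] states that $\pi_1$ and $\pi_2$ are equivalent if and only if $G_{\pi_1}=G_{\pi_2}$.

**Example 1 (the condition is not necessary).** Take the binary chain $1\to2\to3$, with factorization $q(x_1,x_2)q(x_2,x_3)/q(x_2)$. Let $\pi_1$ be the ranking of [4, Table 4],
$$111,\ 010,\ 001,\ 100,\ 011,\ 101,\ 110,\ 000,$$
and obtain $\pi_2$ by exchanging the fifth and seventh solutions. The partitions of the positions are as follows.

| | $K=\{1,2\}$ | $K=\{2,3\}$ | $K=\{2\}$ |
|---|---|---|---|
| $\pi_1$ | 17, 25, 38, 46 | 15, 27, 36, 48 | 1257, 3468 |
| $\pi_2$ | 15, 27, 38, 46 | 17, 25, 36, 48 | 1257, 3468 |

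Thus $G_{\pi_1}\ne G_{\pi_2}$. However, each position lies in the same two numerator blocks and the same denominator block for both rankings. Hence $\mathcal G(\cdot,\pi_1)=\mathcal G(\cdot,\pi_2)$.

**Example 2 (the condition is not sufficient).** Take five binary variables with arcs $2\to3\to4\to5$ and $1\to4$. The factorization is
$$\frac{q(x_1)\,q(x_2,x_3)\,q(x_1,x_3,x_4)\,q(x_4,x_5)}{q(x_1,x_3)\,q(x_4)}.$$
Let $\sigma$ exchange coordinates $2\leftrightarrow5$ and $3\leftrightarrow4$. It permutes the numerator factors, so $G_{\sigma\pi}=G_\pi$ for every $\pi$.

Start from a vector supported on the positions that $00000$ and $10100$ occupy in $\pi$. After selection these positions have probabilities $a$ and $1-a$, with $0<a<1$. Under $\pi$, the first position then receives probability $a^2$. Under $\sigma\pi$ the two solutions are $00000$ and $10010$, and it receives probability $a$. So the rankings are not equivalent.

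### 4.2. Relationship between the ranking and the factorization

The examples show that blocks must be recorded individually, and that the denominator must be kept. For a set $Q$ of positions, we therefore define
$$H_\pi(Q)=\begin{cases}u(K)&\text{if $\pi(Q)$ is a $K$-cylinder,}\\0&\text{if $\pi(Q)$ is not a cylinder.}\end{cases}$$
This encodes the minimal Horn matrix of [7], with columns ordered by rank. We also use the formal sums of subsets of $\mathcal X$
$$h_u(x)=\sum_Ku(K)\,[B_K(x)],$$
and the group $\operatorname{Aut}(u)$ of permutations $\sigma$ of $\mathcal X$ such that $\sigma h_u(x)=h_u(\sigma x)$ for all $x$. By definition, $H_{\pi_1}=H_{\pi_2}$ if and only if $\pi_2\pi_1^{-1}\in\operatorname{Aut}(u)$.

The statistic that decides equivalence is
$$d(Y)=\sum_{K:\,K\cap\Delta(Y)\ne\emptyset}u(K). \tag{3}$$
By the definition of $u$, it is *the number of variables in $\Delta(Y)$ that have no parent in $\Delta(Y)$*. For two solutions and a chordal network it is the distance of [4, Eq. (19)]. It can be read from one generation of the algorithm.

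**Lemma 1.** *If $q$ has a two-element support $\{x,y\}$ and $q(x)=a$, then $M(q)(x)=a^{d(\{x,y\})}$. If $q$ has a three-element support $\{x,y,z\}$ with respective probabilities $a,b,c$, then*
$$M(q)(x)=\Big(1+\frac{bc}{a}\Big)^{d(\{x,y,z\})}\Big(\frac a{a+b}\Big)^{d(\{x,y\})}\Big(\frac a{a+c}\Big)^{d(\{x,z\})}.$$

**Proof.** The first formula follows directly from (2) and (3). For the second, write $d_{xy},d_{xz},d_{xyz}$ for the three values of $d$. In (2), the cylinders containing $y$ but not $z$ have total exponent $d_{xyz}-d_{xy}$. Those containing $z$ but not $y$ have total exponent $d_{xyz}-d_{xz}$, and those containing neither have $d_{xy}+d_{xz}-d_{xyz}$. Their probabilities are $a+b$, $a+c$ and $a$, respectively. The remaining cylinders have probability $1$. The formula follows from $(a+b)(a+c)=a+bc$. □

The main step is to recover all the weighted cylinders from pairs and triples of solutions, without knowing their coordinates. This differs from the known fact that an imset is determined by data on pairs and triples of given *variables* [11].

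**Lemma 2.** *Let $u$ be the imset of a DAG on a subset $W\subseteq V$, and define $d$ by (3). If a permutation $\sigma$ of $\mathcal X$ satisfies $d(\sigma Y)=d(Y)$ whenever $1\le|Y|\le3$, then $\sigma\in\operatorname{Aut}(u)$.*

**Proof.** We use induction on $|W|$, keeping $\mathcal X$ fixed. If $W=\emptyset$, then $u=0$ and there is nothing to prove. Otherwise fix a topological order of the DAG.

Call a variable *private* if it belongs to exactly one set $K$ with $u(K)\neq0$. Call that set *terminal*, and call its cylinders terminal as well. By (1), a terminal set has $u(K)=1$. The set $P$ of private variables is nonempty, because it contains the last vertex of the order.

*Step 1: functions visible from triples.* For $x,y\in\mathcal X$ put
$$g_{xy}(z)=d(\{x,y,z\})-d(\{x,z\})=\sum_{K:\,K\cap\Delta(x,y)\ne\emptyset}u(K)\,\mathbf 1_{B_K(x)}(z). \tag{4}$$
By hypothesis, $g_{\sigma x,\sigma y}(\sigma z)=g_{xy}(z)$.

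For fixed $x$, the functions $\mathbf 1_{B_K(x)}$, $K\subseteq V$, are linearly independent. Indeed, at a point that agrees with $x$ exactly on $A$ they take the values $\mathbf 1[K\subseteq A]$, and this matrix is unitriangular. Moreover, by (1) every variable of $W$ lies in some set with $u(K)\neq0$. Therefore
$$g_{xy}=\mathbf 1_{B_K(x)}\iff K\text{ is terminal and }\ \emptyset\ne\Delta(x,y)\cap W\subseteq K\cap P. \tag{5}$$

*Step 2: recognizing the terminal cylinders.* We claim that a nonempty set $B\subseteq\mathcal X$ is a terminal cylinder if and only if, for every $x\in B$, there is $y$ with $g_{xy}=\mathbf 1_B$.

If $B$ is a terminal $K$-cylinder, obtain $y$ from $x$ by changing a private variable of $K$, and apply (5).

Conversely, suppose the condition holds. Take any $x\in B$ and a corresponding $y$. Since $g_{xy}\ne0$, some set $\mathrm{fa}(i)$ meets $\Delta(x,y)$. Let $m$ be the last such vertex $i$. Expanding $u$ in (4) gives
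$$\mathbf 1_B=\mathbf 1_{B_{\mathrm{fa}(m)}(x)}+g',$$
where $g'$ depends only on variables of $W$ that precede $m$. Hence $m$ is the last variable on which $\mathbf 1_B$ depends. Furthermore, $C=B_{\mathrm{pa}(m)}(x)$ is exactly the set of points at which some change of coordinate $m$ changes $\mathbf 1_B$.

Thus $m$ and $C$ are determined by $B$ alone. They are the same for every $x\in B$, and $x\in C$, so $B\subseteq C$. On $C$ we have
$$\mathbf 1_B(z)=\mathbf 1[z_m=x_m]+g'(z).$$
The left side takes only the values $0$ and $1$, and $g'$ does not depend on $z_m$. This forces $g'=0$ on $C$. Hence $B=B_{\mathrm{fa}(m)}(x)$, which is terminal by (5). The claim is proved, and it shows that $\sigma$ permutes the terminal cylinders.

*Step 3: releasing the private variables.* For a terminal cylinder $B=B_K(x)$, put $\widehat B=B_{K\setminus P}(x)$. By (5), the points $y$ with $g_{xy}=\mathbf 1_B$ agree with $x$ on $K\setminus P$, and they realize all the other configurations of $K\cap P$. For each of them, $g_{yx}=\mathbf 1_{B_K(y)}$. Therefore
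$$\widehat B=B\ \cup\bigcup_{y:\ g_{xy}=\mathbf 1_B}\{z:g_{yx}(z)=1\},$$
and consequently $\sigma\widehat B=\widehat{\sigma B}$.

*Step 4: induction.* Let $u'$ be the imset of the subgraph induced on $W\setminus P$. Deleting $P$ from every set in the definition of $u$ gives $u'=\sum_Ku(K)\delta_{K\setminus P}$. Among the sets with $u(K)\ne0$, only the terminal ones meet $P$. Hence
$$h_u(x)-h_{u'}(x)=\sum_{B\ni x,\ B\text{ terminal}}\big([B]-[\widehat B]\big). \tag{6}$$
By Steps 2 and 3, $\sigma$ maps the right side at $x$ to the right side at $\sigma x$.

For $x\in Y$, equations (1) and (3) show that $-d(Y)$ is the sum of the coefficients in $h_u(x)$ of the sets containing $Y$. The same holds for the statistic $d'$ of $u'$. By (6), $\sigma$ preserves $d-d'$, so it preserves $d'$ on sets of size at most three. The induction hypothesis gives $\sigma\in\operatorname{Aut}(u')$, and then (6) gives $\sigma\in\operatorname{Aut}(u)$. □

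We can now state the equivalence condition.

**Theorem 1.** *Let $\mathcal A$ use any Bayesian network and any selection that preserves supports. For every set $I$ of two or three ranking positions, fix an arbitrary vector $\mathbf p^I$ with support $I$. For two rankings $\pi_1,\pi_2$, the following are equivalent:*

(a) *$\pi_1$ and $\pi_2$ are equivalent under $\mathcal A$;*

(b) *$\mathcal G(\mathbf p^I,\pi_1)_i=\mathcal G(\mathbf p^I,\pi_2)_i$ for every such $I$ and every $i\in I$;*

(c) *$d(\pi_1(I))=d(\pi_2(I))$ for every such $I$;*

(d) *$H_{\pi_1}=H_{\pi_2}$.*

*In general, neither* (b) *nor* (c) *can be restricted to pairs.*

**Proof.** Put $\sigma=\pi_2\pi_1^{-1}$. Clearly (a) implies (b).

Assume (b). The vector $\phi(\mathbf p^I)$ has support $I$ and is the same for both rankings. The first formula of Lemma 1 gives (c) for pairs, since $0<a<1$. The second formula then gives (c) for triples, since $1+bc/a>1$.

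As $d$ vanishes on singletons, Lemma 2 shows that (c) implies (d).

Assume (d). By (2), $M(\sigma q)=\sigma M(q)$ for every positive $q$. For arbitrary $q$, let $q_\varepsilon(x)=(1-\varepsilon)q(x)+\varepsilon/N$. As $\varepsilon\to0$, each conditional distribution of $q_\varepsilon$ tends to that of $q$. This includes parent configurations of probability zero, where both are uniform. Since $\sigma q_\varepsilon=(\sigma q)_\varepsilon$, we obtain
$$M(\sigma q)=\sigma M(q)\quad\text{for all }q. \tag{7}$$
Hence $\mathcal G(\cdot,\pi_1)=\mathcal G(\cdot,\pi_2)$, which gives (a).

For the last assertion, take the binary chain $1\to2\to3$. The pairs
$$\{000,101\},\quad\{001,100\},\quad\{010,111\},\quad\{011,110\}$$
have $d=2$, and all other pairs have $d=1$. The permutation that exchanges $001\leftrightarrow011$ and $100\leftrightarrow110$ preserves these values. By Lemma 1 it also satisfies (b) for pairs. But it maps $\{000,101,001\}$, which has $d=2$, to $\{000,101,011\}$, which has $d=1$. □

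### 4.3. Finite populations

Now let the initial population $D_0$ consist of $L$ independent uniform solutions. In generation $t$, a multiset $D_t^s$ of $k$ individuals is selected from $D_t$, with a law that depends only on ranking positions. The population $D_{t+1}$ consists of $L$ independent samples from $M(q)$, where $q$ is the empirical distribution of $D^s_t$.

We assume that every set of two or three positions is the support of $D_0^s$ with positive probability. For $3\le k\le L$, this holds for independent tournaments with replacement. It also holds for truncation selection, since $D_0$ may consist of the desired multiset together with further copies of its worst member.

**Corollary 1.** *Under this assumption, the runs $(D_0,D_0^s,D_1,D_1^s,\dots)$ on $\pi_1$ and $\pi_2$, written in ranking positions, have the same law if and only if $H_{\pi_1}=H_{\pi_2}$.*

**Proof.** If $H_{\pi_1}=H_{\pi_2}$, then (7) shows that all transition probabilities coincide. Conversely, let $I$ be a set of two or three positions, and condition on a possible value of $D_0^s$ with support $I$. An individual of $D_1$ then has law $M(q)$, and in ranking positions this law is the same for both functions. Lemma 1, applied first to pairs and then to triples, gives condition (c) of Theorem 1. □

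The transfer of equivalence from infinite to finite populations was argued in [4, Section 5.3]. Corollary 1 adds the converse: no two classes merge, even when only three individuals are selected.

## 5. Description of the equivalence classes

By Theorem 1, the class of $\pi$ is $\{\sigma\pi:\sigma\in\operatorname{Aut}(u)\}$. We now compute its size. With Section 6 in mind, we treat a nonempty set $\mathcal U$ of imsets of DAGs on $V$. Let $\operatorname{Aut}(\mathcal U)$ be the group of those $\sigma$ for which there is a permutation $u\mapsto u'$ of $\mathcal U$ with
$$\sigma h_u(x)=h_{u'}(\sigma x)\quad\text{for all }u\in\mathcal U,\ x\in\mathcal X.$$
A fixed network is the case $\mathcal U=\{u\}$.

### 5.1. An order on the variables

Let $\mathcal K$ be the family of sets $K$ with $u(K)\neq0$ for some $u\in\mathcal U$. By (1), it covers $V$. As in [9], we merge variables that lie in the same members of $\mathcal K$ into a single variable with the product alphabet. In this section, $V$ and $r_v$ refer to the merged variables.

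Write $v\preceq w$ if every member of $\mathcal K$ that contains $v$ also contains $w$. This is a partial order. Put $A(v)=\{w:w\succ v\}$.

Let $\Gamma$ be the group of permutations of $V$ that preserve the numbers $r_v$ and map $\mathcal U$ onto itself. Its elements preserve $\preceq$. Put $\Gamma_\emptyset=\Gamma$. For nonempty $T\subseteq V$, let $\Gamma_T$ consist of the elements of $\Gamma$ that fix every $u\in\mathcal U$ and move only variables $v$ with $T\subseteq A(v)$.

A map $x\mapsto\theta_x$ from $\mathcal X$ to $\Gamma$ is *admissible* if $\theta_x(v)$ depends only on $x_{A(v)}$ for each $v$, and all the $\theta_x$ induce the same permutation of $\mathcal U$. In Example 1, for instance, variables $1$ and $3$ are exchanged only when $x_2=1$.

### 5.2. Generating and counting equivalent functions

**Theorem 2.** *The elements of $\operatorname{Aut}(\mathcal U)$ are exactly the maps*
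$$\sigma(x)_{\theta_x(v)}=\tau_{v,x_{A(v)}}(x_v)\qquad(v\in V), \tag{8}$$
*where $\theta$ is admissible and each $\tau_{v,x_{A(v)}}$ is a permutation of $\{0,\dots,r_v-1\}$. This representation is unique, and*
$$|\operatorname{Aut}(\mathcal U)|=\prod_{v\in V}(r_v!)^{\prod_{w\succ v}r_w}\ \cdot\prod_{T\subseteq V}|\Gamma_T|^{\prod_{v\in T}(r_v-1)}. \tag{9}$$
*In particular, for any fixed Bayesian network, every class has the size given by (9) with $\mathcal U=\{u\}$, and there are $N!/|\operatorname{Aut}(u)|$ classes.*

The first product in (9) is the order of the generalized wreath product of [8,9]. In the proof, Step 3 adapts the classical square argument for Cartesian products of graphs [12]. The ordered product in Step 5 is modeled on the factorization of Host–Kra cubes [13, Appendix E].

**Proof.** In Steps 1–3, let $\sigma\in\operatorname{Aut}(\mathcal U)$.

*Step 1: the permutation at a point.* Fix $x$. There is a bijection $\kappa$ of $\mathcal K$ with $\sigma B_K(x)=B_{\kappa K}(\sigma x)$ and $u'(\kappa K)=u(K)$ for all $u$. Give each variable $v$ the positive weight $\log r_v$. Comparing sizes of intersections of cylinders shows that $\bigcup\mathcal L$ and $\bigcup\kappa\mathcal L$ have equal weight for every $\mathcal L\subseteq\mathcal K$.

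By inclusion–exclusion, the set of variables lying in exactly the members of $\mathcal L$ has the same weight as the corresponding set for $\kappa\mathcal L$. After merging, each of these sets has at most one element. So there is a unique $\theta_x\in\Gamma$ with
$$\sigma B_K(x)=B_{\theta_xK}(\sigma x)\qquad(K\in\mathcal K). \tag{10}$$
It induces the permutation $u\mapsto u'$, whatever the point $x$.

*Step 2: changing one coordinate.* Let $F_v(x)=\bigcap_{K\in\mathcal K,\,v\notin K}B_K(x)$. This is the set of points that differ from $x$ only at variables $w\preceq v$. By (10), $\sigma F_v(x)=F_{\theta_x(v)}(\sigma x)$. The set $F_a(z)$ determines $a$, so $\theta_y(v)$ has a constant value $a$ for $y\in F_v(x)$.

Let $E_v(x)=\{y\in F_v(x):y_v=x_v\}$. Every point of $E_v(x)$ is reached from $x$ by changing variables $w\prec v$ one at a time. Such a change at a point $y$ alters $\sigma y$ only at variables $\preceq\theta_y(w)$, and $\theta_y(w)\prec a$. Thus $\sigma E_v(x)\subseteq E_a(\sigma x)$, with equality because the sizes agree. We have proved the following.

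(∗) If $\Delta(x,y)=\{v\}$, then $\theta_x(v)=\theta_y(v)$, and this variable is the greatest element of $\Delta(\sigma x,\sigma y)$.

*Step 3: admissibility.* Let $\Delta(x,y)=\{w\}$ with $w\notin A(v)$. We show that $b=\theta_x(v)$ equals $c=\theta_y(v)$. If $w\preceq v$, this follows from Step 2.

Otherwise $v$ and $w$ are incomparable. Obtain $x',y'$ from $x,y$ by giving coordinate $v$ the same new value. By (∗), the greatest coordinates changed along the four edges of the cycle $\sigma x,\sigma y,\sigma y',\sigma x'$ are, in order,
$$\theta_x(w),\qquad c,\qquad \theta_{x'}(w),\qquad b.$$
Since $b=\theta_x(v)=\theta_{x'}(v)$, it is incomparable with the first and third of these. Coordinate $b$ must change on at least two edges of the cycle, so $b\preceq c$. By symmetry $c\preceq b$. Hence $\theta$ is admissible.

If $w\not\succeq v$, then $\theta_x(w)\not\succeq\theta_x(v)$. So changing $x_w$ alters neither $\theta_x(v)$ nor, by (∗), the value $\sigma(x)_{\theta_x(v)}$. Changing $x_v$ always alters that value. This gives (8).

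*Step 4: the converse.* Define $\sigma$ by (8). If $x\ne y$, choose $v$ maximal in $\Delta(x,y)$. Then $x_{A(v)}=y_{A(v)}$, so $\sigma x$ and $\sigma y$ differ at $\theta_x(v)$. Thus $\sigma$ is a bijection.

A set $K\in\mathcal K$ contains $A(v)$ whenever it contains $v$. Hence $\sigma B_K(x)\subseteq B_{\theta_xK}(\sigma x)$, and equality holds by size. So (10) holds and $\sigma\in\operatorname{Aut}(\mathcal U)$. Equation (10) determines $\theta$, and then (8) determines the $\tau$'s.

*Step 5: counting.* The choices of the $\tau$'s give the first product in (9). Put $T(z)=\{v:z_v\ne0\}$. It remains to show that there are exactly $\prod_{z\in\mathcal X}|\Gamma_{T(z)}|$ admissible maps.

For the upper bound, choose the $\theta_z$ in order of increasing $|T(z)|$. There are $|\Gamma|$ choices for $\theta_0$. Let $z\neq0$. If some $w\in T(z)$ lies outside $A(v)$, then $\theta_z(v)$ is already determined by the point obtained from $z$ by setting $z_w=0$. The action of $\theta_z$ on $\mathcal U$ is also determined. Two possible values of $\theta_z$ therefore differ by a right factor in $\Gamma_{T(z)}$.

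For the lower bound, number the variables so that $v\prec w$ implies $v<w$. List $\mathcal X$ as $z^1=0,z^2,\dots,z^N$, with $\min T(z^j)$ non-increasing for $j\ge2$. Choose arbitrary $\gamma_j\in\Gamma_{T(z^j)}$. Let $\theta_x$ be the product, with $j$ increasing from left to right, of those $\gamma_j$ for which $x$ agrees with $z^j$ on $T(z^j)$. Every $\theta_x$ acts on $\mathcal U$ as $\gamma_1$ does.

Put $R_j=\{v:T(z^j)\subseteq A(v)\}$. For $l>j\ge2$, the element $\gamma_l$ moves only variables smaller than $\min T(z^l)\le\min T(z^j)$. It therefore fixes $T(z^j)$ pointwise and, being an order automorphism, preserves $R_j$.

Now evaluate $\theta_x(v)$ from right to left. If $v\notin R_j$, the argument that reaches $\gamma_j$ is still outside $R_j$, so $\gamma_j$ fixes it and may be omitted. The presence of each remaining factor depends only on $x_{A(v)}$. Thus $\theta$ is admissible.

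Finally, $\theta_{z^j}$ contains the factor $\gamma_j$ once, and its other factors belong to points with smaller sets $T(z)$. So $\theta$ determines all the $\gamma_j$, by induction on $|T(z^j)|$. This proves the lower bound. □

As an illustration, take a binary star whose center is the only parent of $k\ge2$ leaves. Each leaf lies below the center $c$. Both $\Gamma$ and $\Gamma_{\{c\}}$ are the symmetric group on the leaves, and the other $\Gamma_T$ are trivial. Every class therefore has $2\cdot4^k(k!)^2$ members. Table 1 gives the values for the four networks examined in [4].

**Table 1.** Classes of injective functions on $\{0,1\}^3$.

| Network | Class size by (9) | Number of classes | Reported in [4] |
|---|---|---|---|
| Univariate | $8\cdot6$ | 840 | 840 |
| One arc | $48\cdot1$ | 840 | 840 |
| Chain | $32\cdot4$ | 315 | 630 |
| V-structure | $64\cdot2$ | 315 | 315 |

## 6. EDAs that learn the structure

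We return to the original variables and consider only positive distributions. A *learning rule* $\Lambda$ assigns to each positive $q$ a nonempty set $\Lambda(q)$ of DAGs on $V$. Several outputs are allowed, to accommodate ties and randomized search. By (2), the approximation given by a DAG depends only on its imset $u$, and we denote it by $M_u(q)$.

If $q$ is the selected distribution, the algorithm may move to any member of
$$\mathbf M(q)=\{M_u(q):u\text{ is the imset of a member of }\Lambda(q)\}.$$
Two rankings are now called equivalent if they admit the same sequences of probability vectors from every positive initial vector.

We assume that $\phi$ maps the set of positive vectors *onto* itself. Tournament selection of size $s$ does so, because it raises each tail sum $p_i+\dots+p_N$ to the power $s$. With $\sigma=\pi_2\pi_1^{-1}$, equivalence then means exactly that
$$\mathbf M(\sigma q)=\sigma\mathbf M(q)\quad\text{for all positive }q. \tag{11}$$

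Call a set of distributions *thin* if a nonzero homogeneous polynomial vanishes on it. A finite union of thin sets is thin, and a thin set has dense complement. An imset is *essential* if the set of $q$ at which $\Lambda$ can return a DAG with that imset is not thin. Let $\mathcal U$ be the set of essential imsets. It is nonempty because there are finitely many DAGs.

When all $r_v$ equal $r$, let $\mathcal B$ be the group generated by the permutations of the variables and the permutations of the values of each variable. Borrowing the term from [14], we call $\Lambda$ *unbiased* if, for every $\rho\in\mathcal B$, the set $\Lambda(\rho q)$ is obtained from $\Lambda(q)$ by the corresponding permutation of the vertices.

**Theorem 3.** *Let $\phi$ map the set of positive vectors onto itself, and let $\sigma=\pi_2\pi_1^{-1}$.*

(i) *For every learning rule, if $\pi_1$ and $\pi_2$ are equivalent, then $\sigma\in\operatorname{Aut}(\mathcal U)$.*

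(ii) *Let $\mathcal F$ be any nonempty family of DAGs, and let $\Lambda(q)$ consist of all its members that maximize $\ell_u(q)=\sum_xq(x)\log M_u(q)(x)$. Then $\pi_1$ and $\pi_2$ are equivalent if and only if $\sigma\in\operatorname{Aut}(\mathcal U)$. Every class has the size given by (9).*

(iii) *Let all $r_v=r$, let $\Lambda$ be unbiased, and suppose that the set of $q$ at which $\Lambda$ can return a non-complete graph is not thin. Then $\pi_1$ and $\pi_2$ are equivalent if and only if $\sigma\in\mathcal B$. The classes are those of the univariate EDA, and their number is $(r^n)!/\big(n!\,(r!)^n\big)$.*

**Proof.** (i) Let $u\in\mathcal U$. By (11), whenever $u$ can be returned at $q$, some $u'$ that can be returned at $\sigma q$ satisfies $\sigma M_u(q)=M_{u'}(\sigma q)$. There are finitely many imsets, so a single $u'$ works on a set of $q$ that is not thin. This $u'$ is essential. On that set, for every $x$,
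$$\prod_Kq\big(B_K(x)\big)^{u(K)}=\prod_Kq\big(\sigma^{-1}B_K(\sigma x)\big)^{u'(K)}.$$
Both sides are homogeneous rational functions of degree zero, so they are identical.

We now use unique factorization, as in [7]. Distinct nonempty sets $B$ give non-proportional linear forms $q(B)$. Therefore $\sigma h_u(x)=h_{u'}(\sigma x)$ for all $x$. Since $h_u$ determines $u$, the map $u\mapsto u'$ is injective, and hence it permutes $\mathcal U$.

(ii) By Gibbs' inequality, applied to each conditional table, $M_u(q)$ is the unique maximizer of $\sum_x q(x)\log p(x)$ among the positive $p$ that factorize according to the DAG. The maxima of $\ell_u(q)$ over $\mathcal U$ and over $\mathcal F$ agree outside a thin set. By continuity they agree everywhere.

Let $p\in\mathbf M(q)$. It factorizes according to a member of $\mathcal F$, so the maximum score at $p$ is $\sum_x p(x)\log p(x)$. Some $u\in\mathcal U$ attains this score, which forces $M_u(p)=p$. For this $u$,
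$$\ell_u(q)\ge\sum_x q(x)\log p(x),$$
and the right side is the maximum score at $q$. Equality follows, and uniqueness gives $M_u(q)=p$. We conclude that
$$\mathbf M(q)=\{M_u(q):u\text{ maximizes }\ell_u(q)\text{ over }\mathcal U\}.$$
If $\sigma\in\operatorname{Aut}(\mathcal U)$, then $\sigma M_u(q)=M_{u'}(\sigma q)$ and $\ell_u(q)=\ell_{u'}(\sigma q)$. So (11) holds. The converse is (i).

(iii) Unbiasedness gives (11) for every $\sigma\in\mathcal B$. It also makes $\mathcal U$ and $\mathcal K$ invariant under all permutations of $V$.

Some $u\in\mathcal U$ comes from a non-complete graph. Two solutions that differ exactly at two non-adjacent vertices have $d=2$, so $u\ne\delta_V-\delta_\emptyset$. By (1), $\mathcal K$ therefore contains a set other than $\emptyset$ and $V$. By invariance, for all $v\ne w$ some member of $\mathcal K$ contains $v$ but not $w$.

Thus no variables are merged, and every $A(v)$ is empty. Theorem 2 gives $\operatorname{Aut}(\mathcal U)=\mathcal B$, and (i) completes the characterization. The same computation applies to the fixed graph without arcs, which is the univariate EDA. □

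For $n\ge3$, part (iii) covers the greedy chain construction of MIMIC [15] and maximum likelihood dependency trees [16]. It also covers greedy network search in the style of BOA [17] with at most $n-2$ parents per vertex and a score invariant under relabeling. In each case ties are to be broken at random. All these rules induce one and the same partition of the space of problems.

## 7. A remark on non-injective functions

Let the network be fixed again. A function with ties defines a weak order on $\mathcal X$, with a list $\lambda$ of level sizes. Selection is then a support-preserving map $\phi_\lambda$ that commutes with the permutations of positions within each level. Call two functions equivalent if they have the same $\lambda$ and their ties can be resolved into rankings that are equivalent under $\phi_\lambda$.

**Corollary 2.** *The classes of arbitrary functions are the orbits of $\operatorname{Aut}(u)$ on the weak orders of $\mathcal X$. Their number is*
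$$\frac1{|\operatorname{Aut}(u)|}\sum_{\sigma\in\operatorname{Aut}(u)}\mathrm{Fub}\big(c(\sigma)\big),$$
*where $c(\sigma)$ is the number of cycles of $\sigma$ and $\mathrm{Fub}(c)$ is the number of weak orders on $c$ elements.*

**Proof.** Theorem 1, applied with $\phi=\phi_\lambda$, gives the first assertion. A weak order is fixed by $\sigma$ exactly when every level is a union of cycles of $\sigma$. The formula now follows from Burnside's lemma. □

For the binary univariate model, these orbits are the landscape classes enumerated for $n\le3$ in [5].

## 8. Conclusions

For a fixed Bayesian network and a selection that preserves supports, the behavior of an EDA on an injective function is determined by the values of $d$ on pairs and triples of ranking positions, and triples cannot be omitted. This corrects and sharpens the equivalence theorem of [4]. It also makes the taxonomy exact for finite populations under the assumption of Section 4.3. Formula (9) gives the size of the classes for every network.

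When the network is learned by an unbiased rule under the hypotheses of Theorem 3(iii), the extra symmetries of individual networks disappear and the univariate taxonomy is recovered.

Two questions are not settled here. One is the classification of infinite-population runs that start only from the uniform distribution. The other is the analogue of Theorem 3 for finite populations.

## References

[1] P. Larrañaga, J.A. Lozano (Eds.), Estimation of Distribution Algorithms. A New Tool for Evolutionary Computation, Kluwer, 2002.

[2] Q. Zhang, On stability of fixed points of limit models of univariate marginal distribution algorithm and factorized distribution algorithm, IEEE Trans. Evol. Comput. 8 (2004) 80–93.

[3] C. Echegoyen, A. Mendiburu, R. Santana, J.A. Lozano, On the taxonomy of optimization problems under estimation of distribution algorithms, Evol. Comput. 21 (2013) 471–495.

[4] C. Echegoyen, R. Santana, A. Mendiburu, J.A. Lozano, Comprehensive characterization of the behaviors of estimation of distribution algorithms, Theoret. Comput. Sci. 598 (2015) 64–86.

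[5] A. Liefooghe, S. Verel, Inventory of the 12 007 low-dimensional pseudo-Boolean landscapes invariant to rank, translation, and rotation, arXiv:2604.05530, 2026.

[6] M. Studený, Probabilistic Conditional Independence Structures, Springer, 2005.

[7] E. Duarte, O. Marigliano, B. Sturmfels, Discrete statistical models with rational maximum likelihood estimator, Bernoulli 27 (2021) 135–154.

[8] R.A. Bailey, C.E. Praeger, C.A. Rowley, T.P. Speed, Generalized wreath products of permutation groups, Proc. London Math. Soc. 47 (1983) 69–82.

[9] T. Sei, S. Aoki, A. Takemura, Perturbation method for determining the group of invariance of hierarchical models, Adv. Appl. Math. 43 (2009) 375–389.

[10] J. Draisma, P. Zwiernik, Automorphism groups of Gaussian chain graph models, arXiv:1501.03013, 2015.

[11] R. Hemmecke, S. Lindner, M. Studený, Learning restricted Bayesian network structures, arXiv:1011.6664, 2010.

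[12] R. Hammack, W. Imrich, S. Klavžar, Handbook of Product Graphs, second ed., CRC Press, 2011.

[13] B. Green, T. Tao, Linear equations in primes, Ann. of Math. 171 (2010) 1753–1850.

[14] P.K. Lehre, C. Witt, Black-box search by unbiased variation, Algorithmica 64 (2012) 623–642.

[15] J.S. De Bonet, C.L. Isbell, P. Viola, MIMIC: finding optima by estimating probability densities, in: Advances in Neural Information Processing Systems 9, 1997, pp. 424–430.

[16] S. Baluja, S. Davies, Using optimal dependency-trees for combinatorial optimization: learning the structure of the search space, in: Proc. ICML, 1997, pp. 30–38.

[17] M. Pelikan, D.E. Goldberg, E. Cantú-Paz, BOA: the Bayesian optimization algorithm, in: Proc. GECCO, 1999, pp. 525–532.
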